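# Ideal Formulations of the Linear Ordering Problem with Cumulative Costs Need $(n!)^{1-o(1)}$ Inequalities in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Travelling Salesman Problem and the Linear Ordering Problem on $n$ items have exact linear programming formulations of size $2^{O(n)}$. For the Linear Ordering Problem with Cumulative Costs, Bertacco, Brunetta and Fischetti gave a mixed-integer model and an enumerative algorithm, and asked for a stronger model and for better pruning. We prove unconditional limits on both.

We construct an instance, with rational data of $O(n/\log n)$ bits, for which every ideal formulation of their model has $n!/(\log n)^{O(n)}$ or more inequalities. Here "ideal" means exact for all nonnegative linear objectives in the model's variables, and arbitrary additional variables are allowed. Listing all permutations gives $n!$ inequalities, so the exponent is optimal.

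For some such objective, the same bound holds for the number of search nodes times the size of the node relaxations. This applies to any backward enumeration pruned by linear programs whose constraints do not depend on the objective. When the objective is the cumulative cost itself, we obtain $(n!)^{1/3-o(1)}$ for relaxations shared by a family of bounded instances with the same feasible permutations.

**Key words:** Linear Ordering Problems, MIP models, extended formulations, enumerative search, nonnegative rank.

## 1 Introduction

An optimal order of $n$ items can often be certified without looking at anything like $n!$ permutations. If costs are attached to consecutive pairs, as in the Travelling Salesman Problem (TSP), or to all ordered pairs, as in the Linear Ordering Problem (LOP), dynamic programming over subsets [10] yields an exact linear program of size $2^{O(n)}$. We show that this saving is lost for the following problem of Bertacco, Brunetta and Fischetti [2].

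**Definition 1.1 (LOP-CC and BLOP-CC).** *An instance consists of $n$ nodes, weights $p_u\ge0$ and costs $c_{uv}\ge0$. A permutation determines the values*

$$\alpha_u=p_u+\sum_{v\text{ after }u}c_{uv}\alpha_v .$$

*LOP-CC asks for a permutation of least cumulative cost $\sum_u\alpha_u$. In the bounded version, BLOP-CC, a permutation is feasible only if every $\alpha_u$ is at most a given number $U$.*

The mixed-integer (MIP) model of [2] uses the variables $x_{uv}$, equal to 1 if $u$ precedes $v$ and to 0 otherwise, and $y_{uv}=\alpha_vx_{uv}$. A *linear objective* of an instance is a function on permutations of the form

$$\ell=\beta+\sum_{u\ne v}\left(g_{uv}x_{uv}+g'_{uv}y_{uv}\right),\qquad g,g'\ge0,\quad\beta\in\mathbb R. \tag{1}$$

The cumulative cost, $\sum_up_u+\sum_{u\neq v}c_{uv}y_{uv}$, is one of them.

The second method of [2] builds permutations from the last position backwards, and discards a suffix when a lower bound reaches the incumbent value. That paper closes by proposing to strengthen the model and the pruning rule. The next two definitions describe the strengthenings that we consider. The first follows [4, 17].

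**Definition 1.2 (Relaxation).** *Let $\mathcal C$ be a family of cost functions on a set $\mathcal S$ of permutations. A relaxation of $\mathcal S$ consists of a polyhedron $K$ of any dimension, a point $\xi_\sigma\in K$ for each $\sigma\in\mathcal S$, and an affine function $\hat\ell$ for each $\ell\in\mathcal C$, with $\hat\ell(\xi_\sigma)=\ell(\sigma)$. Its size is the number of inequalities defining $K$, and its bound for $\ell$ is $\inf_K\hat\ell$. It is ideal if this bound equals $\min_{\mathcal S}\ell$ for every $\ell\in\mathcal C$.*

**Definition 1.3 (Enumerative scheme).** *A scheme of size $m\ge1$ assigns to each suffix a relaxation, of size at most $m$, of the permutations in $\mathcal S$ that end with that suffix. A proof tree for $\ell$ is a set of suffixes, called leaves, whose sets of completions partition $\mathcal S$. Each leaf must be a complete permutation or have bound at least $\min_{\mathcal S}\ell$.*

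Equations and variables are not counted, and nothing has to be efficiently computable. The polyhedra may depend on $\mathcal C$ and on the suffix, but not on the individual $\ell$. The proof tree may depend on $\ell$.

We prove three results, none of which uses a complexity assumption.

- For an explicit instance $I_n$ on $n$ nodes, every relaxation that is ideal for the linear objectives has size at least $n!/(\log n)^{O(n)}$ (Theorem 4.1). Size $n!$ suffices for every instance.
- In every enumerative scheme of size $m$ for the linear objectives of $I_n$, some objective needs $T$ leaves, where $mT\ge n!/(\log n)^{O(n)}$ (Theorem 5.1).
- The same inequality holds for the cumulative costs of a family of BLOP-CC instances on $3n$ nodes that share their feasible permutations (Theorem 5.2).

Earlier work on LOP-CC includes the $\mathcal{NP}$-hardness proof in [2], the branch-and-bound algorithm of Righini [14], and metaheuristics [5, 18]. We know of no earlier lower bound on its formulations. Running-time bounds of the form $2^{\Omega(n\log n)}$ were proved for permutation constraint satisfaction [11] and channel assignment [16]. They assume the Exponential Time Hypothesis, which recent preprints refute; see [8].

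Unconditional bounds on linear formulations go back to Yannakakis [17]. They are known for the cut and TSP polytopes [7], matchings [15], stable sets [9], quadratic assignment [1] and certain low-dimensional polytopes [13]; see [12, 19] for recent exponential bounds. A bound $2^{\Omega(N)}$, even if transferred to permutations with $N$ of order $n\log n$, leaves the constant in the exponent open. Our first two results show that this constant is 1.

Section 2 explains the connection with the methods used for LOP-CC. Section 3 proves a lower bound for representing squares of affine functions. Section 4 applies it to the MIP model, and Section 5 to enumeration. Section 6 lists what remains open. Throughout, $n$ is sufficiently large, logarithms are binary, and constants in $O(\cdot)$ are absolute.

## 2 Motivation

LOP-CC comes from Successive Interference Cancellation in cellular networks [2]. A base station decodes its users one at a time, and each user must overcome the interference from those not yet decoded. The value $\alpha_u$ is the power of user $u$, and $c_{uv}y_{uv}$ is the part of it spent against user $v$. Thus (1) puts prices on decoding priorities and on interference. It includes every nonnegatively weighted total power.

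It is natural to hope for a formulation of size $2^{O(n)}$. A permutation is a maximal chain in the lattice of subsets. Unit flows in this lattice give an ideal formulation for the variables $x$, with $n2^{n-1}$ inequalities. The model of [2] adds just one product for each $x_{uv}$, so its dimension remains $O(n^2)$. Any shortest-path dynamic program on a fixed acyclic network, with arc lengths linear in the objective, would give an ideal formulation in the same way. Theorem 4.1 shows that such a network may need $(n!)^{1-o(1)}$ arcs.

One might instead hope to combine moderate relaxations with moderate enumeration. The pruning bound of [2] is obtained by fixing $y_{uv}$ for every node $v$ in the current suffix and requiring $y\ge0$ elsewhere. This is a relaxation in the sense of Definition 1.2. So is the linear relaxation of the MIP model, with any pool of cuts added and counted in its size. A search that prunes by such bounds produces a proof tree, whatever its search order and starting solution. By Theorem 5.1, even $2^{O(n)}$ inequalities at every node leave $(n!)^{1-o(1)}$ nodes for some linear objective.

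## 3 Complexity of representing squares

Let $d$ be larger than a suitable absolute constant, let $q\ge2^d$ be an integer, and let $Z\subseteq\{0,\dots,q-1\}^d$ be nonempty. Put

$$\kappa=\lceil\sqrt{3d}\,\rceil,\qquad t=q^{-\kappa},\qquad R=dq,\qquad W=[0,1]^d\times[-1,R].$$

For $w=(a,b)\in W$ let $h_w(z)=a\cdot z-b$, so that $|h_w|\le R$ on $Z$. For any fixed $C,\varepsilon>0$ we have

$$C\,2^dR^C\le t^{-\varepsilon} \tag{2}$$

once $d$ is large, because $2^d\le q$, $R\le q^2$ and $\kappa\to\infty$.

We show that a cone of nonnegative functions on $Z$ containing all the squares $h_w^2$ needs almost $|Z|$ generators. Here is an outline. A generator that helps to represent $h_w^2$ near the hyperplane $h_w=0$ must have much less mass very close to that hyperplane than slightly farther away. For a generator spread over many points, this local mass is a smooth function of $w$, up to an error that is small on average. Such a $w$ is then nearly a zero of the smooth function, with positive curvature in many directions. These near-zeros occupy very little volume, so each generator serves very few $w$.

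Squares of affine functions were used as slack functions in [3, 7]. Our Cauchy–Schwarz step resembles the norm bound of [6], and (8) below is an elementary inequality of large sieve type.

**Theorem 3.1.** *For $k=1,\dots,r$ let $F_k:Z\to\mathbb R_{\ge0}$, and let $G_k:W\to\mathbb R_{\ge0}$ be measurable. Write $f_w=\sum_kG_k(w)F_k$. Suppose that, for every $w\in W$,*

*(i) $f_w\le h_w^2+t^4$ everywhere on $Z$;*

*(ii) $f_w\ge h_w^2-t^4$ at all but at most $t^{20}|Z|$ points of $Z$.*

*Then $r>t^{20}|Z|$.*

We first prove two lemmas about a single function $F:Z\to\mathbb R_{\ge0}$. Norms on $Z$ refer to counting measure, and integrals over $W$ to Lebesgue measure. Write $\mathrm e(s)=\exp(2\pi is)$ and $\tau=t^2$. For $\delta>0$ let

$$\varphi_\delta(s)=\delta^{-1}e^{-\pi s^2/\delta^2}=\int_{\mathbb R}e^{-\pi\delta^2\xi^2}\,\mathrm e(\xi s)\,d\xi .$$

This is a probability density with second moment $\delta^2/(2\pi)$. Define

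$$A(w)=\sum_zF(z)\varphi_t(h_w(z)),\qquad N(w)=\sum_zF(z)\varphi_{2\tau}(h_w(z)),$$

$$E(w)=\sum_P\int_{|\xi|\ge1}(1+|\xi|)\,e^{-\pi\tau^2\xi^2}\,\Big|\sum_zF(z)P(z)\,\mathrm e(\xi\,a\cdot z)\Big|\,d\xi ,$$

where $P$ runs over the monomials of degree at most 2 in $z_1,\dots,z_d$. Thus $A$ and $N$ measure the mass near the hyperplane at two scales, and $E$ collects the high frequencies. Finally, put

$$D(w)=tN(w)+t^5\|F\|_1+E(w)+t^{-1}\|F\|_\infty .$$

**Lemma 3.2.** *Let $w,w'\in W$ satisfy $\|w-w'\|_\infty\le t/R$, and let $\Delta=h_{w'}-h_w$. Then*

$$\sum_zF(z)\,\varphi_t(h_w(z))\,\Delta(z)^2=O\big(D(w)+D(w')\big).$$

*Proof.* We have $|\Delta|\le t$ on $Z$. Put $\gamma=(t^2-\tau^2)/(2\pi)$. For real numbers $h$ and $|\Delta|\le t$, consider

$$\Psi(h,\Delta)=\Delta^2\varphi_t(h)-\Delta^2\varphi_\tau(h)-\gamma\left[\varphi_\tau(h+\Delta)-\varphi_\tau(h)-\Delta\varphi'_\tau(h)\right]. \tag{3}$$

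Then $\Psi(h,\Delta)=\int\mu(\xi,\Delta)\,\mathrm e(\xi h)\,d\xi$, where

$$\mu(\xi,\Delta)=\Delta^2\big(e^{-\pi t^2\xi^2}-e^{-\pi\tau^2\xi^2}\big)-\gamma\,e^{-\pi\tau^2\xi^2}\big(\mathrm e(\xi\Delta)-1-2\pi i\xi\Delta\big).$$

For $|\xi|\le1$, Taylor expansion gives

$$\mu(\xi,\Delta)=-\pi(t^2-\tau^2)\xi^2\Delta^2+2\pi^2\gamma\,\xi^2\Delta^2+O(t^5)=O(t^5).$$

For $|\xi|\ge1$, the sum $\sum_zF(z)\mu(\xi,\Delta(z))\,\mathrm e(\xi h_w(z))$ is a linear combination of

$$\sum_zF\Delta^j\,\mathrm e(\xi h_w)\quad(j=0,1,2)\qquad\text{and}\qquad\sum_zF\,\mathrm e(\xi h_{w'}),$$

with coefficients $O\big((1+|\xi|)e^{-\pi\tau^2\xi^2}\big)$. The polynomials $\Delta^j$ have degree at most 2 and coefficients of absolute value at most 1. Integrating over both ranges of $\xi$, we obtain

$$\Big|\sum_zF(z)\,\Psi(h_w(z),\Delta(z))\Big|=O\big(t^5\|F\|_1+E(w)+E(w')\big).$$

It remains to bound the terms of (3) other than the first. We have $\varphi_\tau\le2\varphi_{2\tau}$ and $|\varphi_\tau'|=O(\varphi_{2\tau}/\tau)$. Also $\Delta^2\le t^2$, $\gamma\le t^2$ and $\gamma|\Delta|/\tau\le t$. Summed against $F$, these terms are therefore $O(tN(w)+tN(w'))$. □

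Put $\theta=R^4t^3$, and call $w\in W$ *sharp* for $F$ if $D(w)<\theta A(w)$.

**Lemma 3.3.** *The sharp points have total volume at most $(R+1)q^{-d}$.*

*Proof.* Partition $W$ into cubes of side $t/R$, which is possible because $R/t$ is an integer. It suffices to show that the sharp points fill at most a fraction $q^{-d}$ of each cube.

In a cube that contains sharp points, choose a sharp $w$ such that $A(w')\le2A(w)$ for every sharp $w'$ in the cube. Define a probability distribution on $Z$ by

$$\nu(z)=F(z)\varphi_t(h_w(z))/A(w).$$

Write $\tilde z=(z,-1)\in\mathbb Z^{d+1}$, so that $h_{w'}(z)-h_w(z)=(w'-w)\cdot\tilde z$. If $w'$ is a sharp point of the cube, Lemma 3.2 shows that this quantity has mean square $O(\theta)$ under $\nu$. By Markov's inequality there is a number $\rho=O(\sqrt\theta)$, independent of $w'$, such that

$$|(w'-w)\cdot\tilde z|\le\rho \tag{4}$$

holds with $\nu$-probability at least $3/4$.

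Every atom of $\nu$ is at most $\|F\|_\infty/(tA(w))<\theta$. A subspace of dimension $j<\kappa$ projects injectively onto some $j$ coordinates, so it contains at most $q^\kappa$ of the vectors $\tilde z$. Its $\nu$-probability is thus at most $q^\kappa\theta=R^4t^2\le1/4$.

Draw $z^1,\dots,z^\kappa$ independently from $\nu$. For a fixed sharp $w'$ in the cube, each draw has conditional probability at least $1/2$ of satisfying (4) and avoiding the span of the earlier draws. Hence, with probability at least $2^{-\kappa}$, the vectors $\tilde z^1,\dots,\tilde z^\kappa$ are linearly independent and all satisfy (4).

Conversely, fix $\kappa$ linearly independent integer vectors. Some $\kappa\times\kappa$ minor of their matrix has absolute value at least 1. Once the other coordinates of $w'$ are fixed, the $\kappa$ conditions (4) confine the coordinates of this minor to a set of volume at most $(2\rho)^\kappa$. So the conditions hold on at most a fraction $(2\rho R/t)^\kappa$ of the cube.

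By Fubini's theorem and (2), the fraction of sharp points is at most

$$(4\rho R/t)^\kappa=\big(O(R^3t^{1/2})\big)^\kappa\le t^{\kappa/3}=q^{-\kappa^2/3}\le q^{-d}. \qquad\square$$

*Proof of Theorem 3.1.* Suppose that $r\le t^{20}|Z|$. Discard any $F_k$ that is identically zero; the remaining $G_k$ are bounded, by (i). Let $A_k,N_k,E_k,D_k$ be the quantities above for $F_k$. We estimate in two ways the integral

$$S=\int_W\sum_kG_kA_k\,dw=\int_W\sum_zf_w(z)\,\varphi_t(h_w(z))\,dw .$$

For fixed $a$ and $z$, the value $h_w(z)$ sweeps an interval containing $[-1,1]$ as $b$ varies. Also $s^2\varphi_t(s)\le t$ for all $s$. By (ii) and $f_w\ge0$,

$$S\ge|Z|\Big(\int_{-1}^1s^2\varphi_t(s)\,ds-t^4-(R+1)t^{21}\Big)\ge\frac{t^2|Z|}{10}. \tag{5}$$

Next we claim that

$$\int_W\sum_kG_kD_k\,dw=O(R^3t^5|Z|). \tag{6}$$

Three of the four terms of $D_k$ are controlled directly by (i). Integrating over $b$ first gives $\int\sum_kG_kN_k=O(t^4|Z|)$. Since $f_w\le2R^2$, we have

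$$\int\sum_kG_k\|F_k\|_1=O(R^3|Z|),\qquad\int\sum_kG_k\|F_k\|_\infty=O(rR^3)=O(R^3t^{20}|Z|).$$

For the term $E_k$, nonnegativity and the Cauchy–Schwarz inequality give

$$\sum_k\|G_k\|_2\|F_k\|_2\le\sqrt r\,\Big(\int_W\sum_zf_w(z)^2\,dw\Big)^{1/2}=O\big(R^{5/2}t^{10}|Z|\big). \tag{7}$$

If $|\xi|\ge1$ and $a_i$ is uniform in $[0,1]$, then $\xi a_i$ modulo 1 has density at most 2. By Parseval's identity, every function $H$ on $Z$ therefore satisfies

$$\int_{[0,1]^d}\Big|\sum_zH(z)\,\mathrm e(\xi\,a\cdot z)\Big|^2da\le2^d\|H\|_2^2 . \tag{8}$$

There are at most $(d+1)^2$ monomials $P$, each bounded by $q^2$ on $Z$. Moreover, $\int(1+|\xi|)e^{-\pi\tau^2\xi^2}d\xi=O(t^{-4})$. Minkowski's inequality and (8) yield

$$\|E_k\|_2=O\big(2^{d/2}R^{5/2}t^{-4}\|F_k\|_2\big).$$

With (7) and (2), this gives $\int\sum_kG_kE_k=O(2^{d/2}R^5t^6|Z|)=O(t^5|Z|)$, and (6) follows.

Now split $S$ according to whether $w$ is sharp for $F_k$. By (6), the pairs $(k,w)$ that are not sharp contribute

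$$O(R^3t^5|Z|/\theta)=O(t^2|Z|/R).$$

For every pair, (i) gives $G_kA_k\le\sum_z(h_w^2+t^4)\varphi_t(h_w)\le2t|Z|$. By Lemma 3.3 and $r\le t^{20}q^d$, the sharp pairs contribute at most $2(R+1)t^{21}|Z|$. For large $d$, the sum of these two contributions contradicts (5). □

## 4 Size of an ideal MIP model

We now encode almost all the information in a permutation by $d$ integers $z_1,\dots,z_d$, in such a way that every product $z_iz_j$ is affine in $(x,y)$. To retain the exponent 1, all but $o(n)$ nodes must be free to move, and none of them can be duplicated. The moving nodes, called *tokens*, lie between a few fixed *walls*. Wall nodes supply the products of tokens separated by a wall. The variables $y_{uv}$ between tokens supply the remaining products.

Put

$$d=\lceil\log^2n\rceil,\qquad Q=\lfloor n/\log^5n\rfloor,\qquad H=\left\lfloor\frac{n-d(d+2)(Q+1)}{d}\right\rfloor .$$

For $i=1,\dots,d$, *zone* $i$ has a set $V_i$ of $H$ tokens. They receive the multipliers $\lambda_v=1,Q,\dots,Q^{H-1}$, one each. The zone also has walls $(i,s)$ for $s=1,\dots,Q+1$. Wall $(i,s)$ is the following sequence of nodes, called carriers, meter and unit:

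$$\mathsf{car}(i,s,i),\ \mathsf{car}(i,s,i+1),\ \dots,\ \mathsf{car}(i,s,d),\ \mathsf{met}(i,s),\ \mathsf{one}(i,s).$$

Dummy nodes bring the total to $n$. The *frame* lists the zones by increasing $i$, the walls of each zone by decreasing $s$, and then the dummy nodes.

For $2\le s'\le s$, let $\gamma_{s,s'}=\frac1{s'-1}-\frac1{s'}$ if $s'<s$, and let $\gamma_{s,s}=\frac1{s-1}$. These numbers are positive, and

$$\sum_{s'=k+1}^{s}\gamma_{s,s'}=\frac1k\qquad(1\le k<s). \tag{9}$$

The instance $I_n$ has all weights equal to 1. Its only nonzero costs are

$$\begin{aligned}
c\big(v,\mathsf{one}(i,s)\big)&=2s-1 &&(v\in V_i,\ 2\le s\le Q),\\
c\big(\mathsf{met}(i,s),v\big)&=\lambda_v &&(v\in V_i),\\
c\big(\mathsf{car}(i,s,i),\mathsf{met}(i,s')\big)&=\gamma_{s,s'} &&(2\le s'\le s),\\
c\big(\mathsf{car}(i,s,j),\mathsf{met}(j,s')\big)&=\gamma_{Q+1,s'} &&(j>i,\ 2\le s'\le Q+1).
\end{aligned}$$

Each is a rational number of $O(n/\log n)$ bits. Every chain of nonzero costs has at most three arcs, so all node values are at most $2^{O(n)}$ in every permutation. With $U$ that large, $I_n$ is also a BLOP-CC instance in which all permutations are feasible.

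Call a permutation *regular* if it respects the frame and each token $v\in V_i$ lies between two consecutive walls $(i,s_v+1)$ and $(i,s_v)$, where $1\le s_v\le Q$. For such a permutation put

$$z_i=\sum_{v\in V_i}\lambda_vs_v .$$

Distinct choices of the numbers $s_v$ give distinct vectors $z$. These vectors form a set $Z\subseteq\{0,\dots,q-1\}^d$ with $q=2Q^H$ and $|Z|=Q^{Hd}$. For each $z\in Z$ fix a regular permutation $\sigma_z$ that produces it.

We use the notation of Section 3 for these $d$, $q$ and $Z$. We have $q\ge2^d$, $Hd=n-O(n/\log n)$, and $\log(1/t)=O(\sqrt d\,H\log Q)=O(n)$. Consequently

$$\Gamma:=\frac{n!}{t^{20}|Z|}\quad\text{satisfies}\quad1\le\Gamma\le(\log n)^{O(n)}. \tag{10}$$

Let $W_0$ be the grid of points of $W$ whose coordinates are multiples of $t^4/(8R^2)$. Rounding $w\in W$ down to $\bar w\in W_0$ gives

$$|h_w^2-h_{\bar w}^2|\le t^4/4\quad\text{on }Z. \tag{11}$$

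**Proposition 4.1.** *For each $w\in W_0$ there is a linear objective $\ell_w$ of $I_n$, with rational coefficients of $O(n)$ bits, that is nonnegative on all permutations and equals $h_w(z)^2$ on regular ones.*

*Proof.* Consider a regular permutation. A token $v\in V_i$ precedes wall $(i,s)$ exactly when $s\le s_v$. Hence

$$s_v=\sum_{s=1}^Qx_{v,\mathsf{one}(i,s)},\qquad s_v^2=\sum_{s=1}^Q(2s-1)\,x_{v,\mathsf{one}(i,s)} .$$

In particular, $s_v$, $s_v^2$ and $z_i$ are linear in $x$. Units have value 1, and so

$$\alpha_v=s_v^2,\qquad\alpha_{\mathsf{met}(i,s)}=1+\sum_{v\in V_i:\ s_v<s}\lambda_vs_v^2 .$$

We have $\alpha_{\mathsf{car}(i,1,i)}=1$, and by (9) the other carriers have values

$$\alpha_{\mathsf{car}(i,s,i)}=2+\sum_{v\in V_i:\ s_v<s}\lambda_vs_v\quad(s\ge2),\qquad\alpha_{\mathsf{car}(i,s,j)}=2+z_j\quad(j>i).$$

For $i<j$ it follows that

$$z_iz_j=\sum_{u\in V_i}\lambda_u\sum_{s=1}^Qy_{u,\mathsf{car}(i,s,j)}-2z_i . \tag{12}$$

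For the squares, fix $u\in V_i$ and let $v$ range over the other tokens of $V_i$. Then

$$\sum_{s=1}^Qy_{u,\mathsf{car}(i,s,i)}=2s_u-1+\sum_{v\text{ after }u}\lambda_vs_v(s_u-s_v),\qquad\sum_v\lambda_vy_{uv}=\sum_{v\text{ after }u}\lambda_vs_v^2 .$$

Let $B_u(y)$ be the sum of the two left-hand sides, so that $B_u=2s_u-1+\sum_{v\text{ after }u}\lambda_vs_us_v$. Each pair of tokens occurs in exactly one order, whence

$$z_i^2=2\sum_{u\in V_i}\lambda_uB_u(y)+\sum_{u\in V_i}\big(\lambda_u^2s_u^2-2\lambda_u(2s_u-1)\big). \tag{13}$$

The coefficients of $y$ in (12) and (13) are nonnegative, and so are the products $a_ia_j$. Expanding $(a\cdot z-b)^2$ therefore gives

$$h_w(z)^2=Y_w(y)+X_w(x)$$

on regular permutations, where $Y_w$ is linear with nonnegative coefficients and $X_w$ is affine.

It remains to penalize the other permutations. Let $\Phi_1(x)$ count the violated precedences among the following: the frame order, and the requirement that every token of $V_i$ follow wall $(i,Q+1)$ and precede wall $(i,1)$. Let

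$$\Phi_2(x)=\sum_{i,s}\ \sum_{u\in V_i}\big(x_{u,\mathsf{one}(i,s)}-x_{u,\mathsf{car}(i,s,i)}\big).$$

We always have $|\Phi_2|\le n^2$. When $\Phi_1=0$, the function $\Phi_2$ counts the tokens lying inside a wall. Thus $\Phi=(n^2+1)\Phi_1+\Phi_2$ is zero on regular permutations and at least 1 on all others.

Take $\ell_w=Y_w+X_w+M\Phi$, where the integer $M=2^{O(n)}$ bounds $|X_w|$ on 0/1 vectors. The substitution $x_{uv}=1-x_{vu}$ removes negative coefficients and puts $\ell_w$ in the form (1). Its coefficients have $O(n)$ bits because $\log(R/t)=O(n)$. □

**Theorem 4.1.** *Every relaxation that is ideal for the linear objectives of $I_n$ has size at least $n!/(\log n)^{O(n)}$. Every instance on $n$ nodes has an ideal relaxation of size at most $n!$.*

*Proof.* For the upper bound, take the simplex with one vertex for each feasible permutation.

For the lower bound, let $K$ have $m$ inequalities. Let $F_1(z),\dots,F_m(z)$ be their slacks at the point representing $\sigma_z$, and let $F_0=1$. For $w\in W_0$, the function $\hat\ell_w$ is nonnegative on $K$. By Farkas' lemma, it agrees on $K$ with a nonnegative combination of the slacks and the constant 1. So $h_w^2$ is a nonnegative combination of $F_0,\dots,F_m$.

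For general $w\in W$, use the coefficients chosen for $\bar w$. They are piecewise constant in $w$, and by (11) they satisfy the hypotheses of Theorem 3.1. Hence $m+1>t^{20}|Z|=n!/\Gamma$. □

The theorem applies to every extended formulation of the convex hull of the vectors $(x,y,\alpha)$. The final model of [2] omits the constraints forcing $y_{uv}\le\alpha_v$. The theorem applies to its integer hull too, since for a fixed permutation the true values of $y$ are the least feasible ones, and $g'\ge0$.

**Corollary 4.1.1.** *Consider a mixed-binary model of $I_n$ with $m$ inequalities and $k$ variables declared binary. Suppose that it includes $x$ and $y$, possibly as continuous variables, represents every permutation, and has the correct optimum for every linear objective. Then $2^k(m+1)\ge n!/(\log n)^{O(n)}$.*

*Proof.* Choose a solution representing each $\sigma_z$, and group the points $z$ by the binary part of that solution. Fixing the binary part leaves a polyhedron on which every $\ell_w$ is nonnegative. Apply Farkas' lemma to each such polyhedron, and extend its $m+1$ functions by zero outside its group. Theorem 3.1 then applies with $r\le2^k(m+1)$. □

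## 5 Enumerative algorithms

A proof tree may depend on the objective, so Corollary 4.1.1 does not apply to it. However, short suffixes are few enough that all their relaxations can be used as generators at once. Long suffixes have few completions, and these can be treated as the exceptional points in Theorem 3.1(ii).

**Theorem 5.1.** *In every enumerative scheme of size $m$ for the linear objectives of $I_n$, there is an objective $\ell_w$ all of whose proof trees have at least $n!/\big(m(\log n)^{O(n)}\big)$ leaves.*

*Proof.* Suppose that each $\ell_w$, $w\in W_0$, has a proof tree with at most $T$ leaves. Let $L$ be the least integer with $L!\ge3(m+1)\Gamma$. If $L>n$, then $m+1>n!/(3\Gamma)$, and the claim follows from (10). Otherwise $L!\le3n(m+1)\Gamma$.

Call a suffix *short* if it leaves more than $L$ nodes unplaced. There are at most $\sum_{k>L}n!/k!\le n!/L!$ short suffixes. For each of them take the constant 1 and the slacks of its relaxation. Evaluate these functions at those $z$ for which $\sigma_z$ ends with the suffix, and extend them by zero to the rest of $Z$. This gives a fixed list of at most $(m+1)n!/L!\le t^{20}|Z|/3$ nonnegative functions.

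Fix $w\in W_0$. Each short leaf of its tree has bound at least $\min\ell_w\ge0$. Apply Farkas' lemma to these leaves and add the resulting identities. We obtain a nonnegative combination of the listed functions that equals $h_w(z)^2$ when $\sigma_z$ belongs to a short leaf, and equals zero otherwise. Every other leaf has at most $L!$ completions, so there are at most $T\cdot L!$ exceptional points.

Extend the coefficients from $W_0$ to $W$ by rounding. By (11) and Theorem 3.1, we must have $T\cdot L!>t^{20}|Z|$. Therefore

$$(m+1)\,T>\frac{n!}{3n\Gamma^2},$$

and (10) completes the proof. □

The cumulative cost of $I_n$ itself is easy to minimize. The difficulty above comes from the other linear objectives. We now turn those objectives into cumulative costs, at the price of tripling the number of nodes.

**Theorem 5.2.** *There is a family of BLOP-CC instances on $3n$ nodes, with unit weights and rational data of $O(n)$ bits, having the following properties.*

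*(a) All instances have the same feasible permutations. They differ only in the costs of arcs leaving $n$ designated nodes. In a feasible permutation no other value depends on a designated node, so these costs enter the objective linearly.*

*(b) In every enumerative scheme of size $m$ for the cumulative costs of this family, some instance needs $T$ leaves, where*

$$mT\ge n!/(\log n)^{O(n)}=\big((3n)!\big)^{1/3-o(1)}.$$

*Proof.* For $w\in W_0$, write $\ell_w$ in the form (1), with coefficients $\beta,g,g'$. Let $\Pi=2^{O(n)}$ be an integer bounding the cumulative cost of $I_n$ over all permutations, and let $\Lambda=2\Pi/t^4$.

For each node $v$ of $I_n$, add two nodes $v^-$ and $v^+$. The nodes $v^-$ are the designated ones. Keep the costs of $I_n$, and add

$$c(v,v^-)=c(v^+,v)=U,\qquad c(u^-,v^+)=\Lambda g_{uv},\qquad c(u^-,v)=\Lambda g'_{uv}\quad(u\ne v).$$

All other new costs are zero. Every value is at least 1, so a feasible permutation must place $v^-,v,v^+$ in this order for every $v$.

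In any permutation with this property, the arcs of cost $U$ are inactive. The original nodes have the same values as in the induced permutation $\sigma$ of $I_n$, each $v^+$ has value 1, and

$$\alpha_{u^-}=1+\Lambda\sum_{v\ne u}\big(g_{uv}\,x_{u^-,v^+}+g'_{uv}\,\alpha_v\,x_{u^-,v}\big).$$

Choose $U=2^{O(n)}$ larger than all these values, for all $w\in W_0$. This proves (a).

If $u$ precedes $v$, then $u^-$ precedes both $v$ and $v^+$. The cumulative cost of a feasible permutation is therefore at least

$$2n-\Lambda\beta+\Lambda\,\ell_w(\sigma)+\operatorname{cost}_{I_n}(\sigma),$$

with equality when every triple $v^-,v,v^+$ is consecutive. Subtract $2n-\Lambda\beta$ from the cumulative cost and divide by $\Lambda$. The resulting function is nonnegative on all feasible permutations. Let $\sigma_z'$ be obtained from $\sigma_z$ by replacing each node with its consecutive triple. At $\sigma'_z$ the function is within $t^4/2$ of $h_w(z)^2$.

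Repeat the proof of Theorem 5.1 with this function and the permutations $\sigma'_z$. Only suffixes of these permutations matter. Such a suffix with $k$ unplaced nodes is determined by $k\bmod3$ and by a suffix for $I_n$ with $\lfloor k/3\rfloor$ unplaced nodes. Call it short if $\lfloor k/3\rfloor>L$. There are at most $3n!/L!$ short suffixes, giving at most $t^{20}|Z|$ generators. Every other suffix ends at most $L!$ of the permutations $\sigma'_z$. The total error, including (11), is less than $t^4$, so Theorem 3.1 gives the same bound on $(m+1)T$. □

## 6 Conclusions

The worst-case size of an ideal linear formulation of the LOP-CC model is $(n!)^{1-o(1)}$, against $2^{O(n)}$ for the TSP and the LOP. For the model's linear objectives, combining backward enumeration with objective-independent linear relaxations does not reduce this exponent.

When only cumulative costs are admitted as objectives, our exponent is $1/3$, and we do not know whether it can be raised to 1. Our instances use costs of superpolynomial magnitude, so the case of polynomially bounded costs also remains open.

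These are bounds on formulations and proof trees, not on all algorithms. They do not cover dominance rules, cuts tailored to the objective from an uncounted pool, or objective-dependent branching on arbitrary variables $x_{uv}$. Nor do they cover semidefinite formulations: on regular permutations, our inequalities all follow from the positive semidefiniteness of one matrix of order $d+1$. This makes semidefinite bounds a natural direction for further work on LOP-CC.

## References

[1] P. Aurora and H. R. Tiwary. On the Complexity of Some Facet-Defining Inequalities of the QAP-polytope. arXiv:2010.06401, 2020.

[2] L. Bertacco, L. Brunetta and M. Fischetti. The Linear Ordering Problem with Cumulative Costs. Manuscript, University of Padova, 2004.

[3] G. Braun, S. Fiorini, S. Pokutta and D. Steurer. Approximation Limits of Linear Programs (Beyond Hierarchies). Mathematics of Operations Research, 40, 2015.

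[4] G. Braun, S. Pokutta and D. Zink. Inapproximability of Combinatorial Problems via Small LPs and SDPs. Proc. STOC, 2015.

[5] A. Duarte, M. Laguna and R. Martí. Tabu Search for the Linear Ordering Problem with Cumulative Costs. Computational Optimization and Applications, 48, 2011.

[6] H. Fawzi and P. A. Parrilo. Lower Bounds on Nonnegative Rank via Nonnegative Nuclear Norms. Mathematical Programming, 153, 2015.

[7] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary and R. de Wolf. Exponential Lower Bounds for Polytopes in Combinatorial Optimization. Journal of the ACM, 62, 2015.

[8] S. Gaspers. A Refutation of #ETH via Ring CSPs, and Its Algorithmic Consequences. arXiv:2612.34699, 2026.

[9] M. Göös, R. Jain and T. Watson. Extension Complexity of Independent Set Polytopes. SIAM Journal on Computing, 47, 2018.

[10] M. Held and R. M. Karp. A Dynamic Programming Approach to Sequencing Problems. Journal of the SIAM, 10, 1962.

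[11] E. J. Kim and D. Gonçalves. On Exact Algorithms for Permutation CSP. arXiv:1203.2801, 2012.

[12] P. K. Kothari and A. D. Lin. Exponential Lower Bounds on Semidefinite Programming Relaxations for CSPs. arXiv:2612.02300, 2026.

[13] M. Kwan, L. Sauermann and Y. Zhao. Extension Complexity of Low-Dimensional Polytopes. Transactions of the AMS, 375, 2022.

[14] G. Righini. A Branch-and-Bound Algorithm for the Linear Ordering Problem with Cumulative Costs. European Journal of Operational Research, 186, 2008.

[15] T. Rothvoss. The Matching Polytope Has Exponential Extension Complexity. Journal of the ACM, 64, 2017.

[16] A. Socała. Tight Lower Bound for the Channel Assignment Problem. arXiv:1407.7162, 2014.

[17] M. Yannakakis. Expressing Combinatorial Optimization Problems by Linear Programs. Journal of Computer and System Sciences, 43, 1991.

[18] T. Ye, K. Zhou, Z. Lü and J.-K. Hao. A Memetic Algorithm for the Linear Ordering Problem with Cumulative Costs. arXiv:1405.4510, 2014.

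[19] Exponential Lower Bounds for Linear and Semidefinite Formulations and Their Approximations via Bounded Independence. arXiv:2612.35578, 2026.
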